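# Complexity analysis of a weighted full-Newton step algorithm with frozen indices for $P_*(\kappa)$-LCP, and exact solution of $P$-matrix LCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a weighted-path-following algorithm for $P_*(\kappa)$-linear complementarity problems that may freeze the indices which obstruct its steps. If the sign constraints may fail on a fraction $\delta$ of the total weight, then from any strictly feasible point it reduces the gap by a factor $\epsilon$ in $O((1+\kappa)\delta^{-1}\log^2\frac2\epsilon)$ full-Newton steps, whatever the dimension and the weights. By reweighting the frozen indices, we obtain a deterministic algorithm that solves the problem exactly when the matrix is a $P$-matrix. Up to powers of $\log(2n(1+\kappa))$, it needs $O((1+\kappa)(n\ell+n^{5/4}\sqrt\ell))$ Newton systems. Here $\ell$ is logarithmic in $n$, in $1+\kappa$, and in a given bound on a condition number of the matrix. This count does not depend on the right-hand side, on an accuracy, or on a starting point.

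*Mathematics Subject Classification.* 90C33, 90C51, 90C60.

*Keywords.* Linear complementarity problems, $P_*(\kappa)$-matrix, $P$-matrix, weighted-path-following, exact solution.

## 1. Introduction

Let $M\in\mathbf R^{n\times n}$ be a $P_*(\kappa)$-matrix and let $q\in\mathbf R^n$. The linear complementarity problem (LCP) asks for vectors $x,y$ with

$$y=Mx+q,\qquad x^Ty=0,\qquad x,y\ge0. \tag{1.1}$$

Kojima, Megiddo, Noma and Yoshise [12] solved (1.1) in $O((1+\kappa)\sqrt nL)$ interior-point iterations, where $L$ is the encoding length of $(M,q)$. Weighted-path and target-following methods [8, 11] allow a starting point that is not centered. For such a method, Achache [1, Theorem 3.10] obtained the bound

$$O\Big((1+\kappa)\,\sigma_C(w)\sqrt n\,\log\frac n\epsilon\Big),\qquad \sigma_C(w)=\frac{\max(w)}{\min(w)}, \tag{1.2}$$

where $w$ is the initial weight vector. Recently, Ma, Végh and Vladu [13] showed that $O(\min\{\sqrt n(1+\kappa),\,n^{9/8}\sqrt{1+\kappa}\})$ Newton steps halve the gap near the central path. All these bounds charge at least $\sqrt n$ steps for each digit of accuracy. The number of digits needed for an exact solution depends on $q$.

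For linear optimization (LO), bounds that depend only on the matrix go back to Tardos [16] and to Vavasis and Ye [17]; see also [6, 7]. A strongly polynomial algorithm for LO has lately been announced [18]. For (1.1) with rational data, the method of Frank and Tardos [10] replaces $q$ by a vector whose entries have $O(n^2L_M)$ bits, where $L_M$ is the encoding length of $M$. This leads to $O((1+\kappa)n^{5/2}L_M)$ iterations.

Our aim is to avoid paying $\sqrt n$ steps for every digit. Put

$$K=1+4\kappa,\qquad \Gamma=32Kn,\qquad \lambda=\log\Gamma .$$

We prove three results.

**(A)** Let $M$ be any $P_*(\kappa)$-matrix, let $(x^0,y^0)$ be strictly feasible, and put $w=x^0y^0$ and $W=\sum_i w_i$. Let $0<\epsilon\le W$, $\Lambda=1+\log(2W/\epsilon)$ and $0\le\delta\le1$. Then

$$16K\Lambda\min\Big\{\sqrt{W/\min(w)},\ \Lambda/\delta\Big\}$$

full-Newton steps bring the gap down to $\epsilon$. Positivity is lost only on a set of weight at most $\delta W$ (Corollary 3.5).

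For $\delta=0$ this replaces $\sigma_C(w)$ in (1.2) by its square root, a dependence familiar from LO [11]. The new term is the second one, which involves neither $n$ nor $w$.

**(B)** Let $M$ be any $P_*(\kappa)$-matrix. Suppose that a solution has all its entries at most $1$, and at most $k$ entries above $\epsilon^2\Gamma^{-10}$. Then, in every complementary pair having an entry above $\epsilon$, the positive member can be identified with

$$O\big(Kk\lambda(\log\tfrac1\epsilon+k\lambda^2)\big)$$

Newton systems (Theorem 3.7).

**(C)** Let $M$ also be a $P$-matrix, let $\rho$ bound its condition number (2.6), and put $\ell=\log(\Gamma\rho)$. Then, for every real $q$ and with no sparsity assumption, the exact solution is found with

$$O\big((1+\kappa)\,(n\ell\lambda+n^{5/4}\ell^{1/2}\lambda^{3/2})\big) \tag{1.3}$$

Newton systems (Theorem 3.9).

Result (C) is the main one. Fixing one variable per run of a $\sqrt n$-step method would cost $O((1+\kappa)n^{3/2}\ell)$. Up to powers of $\lambda$, the bound (1.3) is smaller than this by a factor between $n^{1/4}$ and $n^{1/2}$. For an integer $P$-matrix it becomes $O((1+\kappa)nL_M\lambda^2)$.

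Several ingredients are borrowed.

- The centering direction is that of Darvay [8]. The step without centering is primal-dual affine scaling [15].
- Doubling the weights of violated constraints is due to Clarkson [4]. Mądry [14] boosted the weights of congested coordinates within an interior-point method.
- Rescaling from approximate certificates is in the spirit of Chubanov [3]. Stepping back after unreliable answers resembles noisy search [9].
- Variable fixing goes back to Tardos [16], and the error bound that we use is that of Chen and Xiang [2].

What we add is the freezing analysis, a shifted start that preserves the sparsity of the solution, and the amortization leading to (1.3).

Section 2 describes the algorithms and Section 3 analyses them. Section 4 evaluates (1.3) for two classes of matrices. Section 5 discusses the limits of the results.

Products, quotients and square roots of vectors are componentwise, and $e$ is the all-ones vector. We write $[t]_+=\max\{t,0\}$ and $w(F)=\sum_{i\in F}w_i$, and we let $\Lambda/0=\infty$. The Euclidean norm is $\|\cdot\|$. For a solution $(x^*,y^*)$ we put $z^*=x^*-y^*$, so that $|z_i^*|=x_i^*+y_i^*$. Arithmetic is exact and includes square roots.

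## 2. Weighted full-Newton step algorithms for $P_*(\kappa)$-LCP

**Assumption 2.1.** The matrix $M$ is a $P_*(\kappa)$-matrix for a given $\kappa\ge0$. That is, whenever $\Delta y=M\Delta x$,

$$\sum_i\Delta x_i\Delta y_i+4\kappa\sum_i[\Delta x_i\Delta y_i]_+\ge0. \tag{2.1}$$

We call an $n$-dimensional affine subspace $\mathcal A\subset\mathbf R^n\times\mathbf R^n$ a *$P_*(\kappa)$-space* if all its directions $(\Delta x,\Delta y)$ satisfy (2.1). A *solution* of $\mathcal A$ is a nonnegative point of $\mathcal A$ with $xy=0$. The basic example is $\{(x,y):y=Mx+q\}$.

We shall use (2.1) in the following form. If $A_i,B_i\ge0$, then

$$\Delta x_i\Delta y_i\le A_i-B_i\ \text{ for all } i\quad\Longrightarrow\quad\sum_iB_i\le K\sum_iA_i. \tag{2.2}$$

This holds because $[\Delta x_i\Delta y_i]_+\le A_i$.

A *Newton system* prescribes the vector $\alpha\Delta x+\beta\Delta y$ for a direction of $\mathcal A$, or the vector $\alpha x+\beta y$ for a point of $\mathcal A$. For $\alpha,\beta>0$ it has exactly one solution. Indeed, $\alpha\Delta x+\beta\Delta y=0$ gives $\Delta x\Delta y=-(\alpha/\beta)\Delta x^2$, and then (2.2) gives $\Delta x=\Delta y=0$.

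Every Newton system below is one linear system with matrix $\mathrm{Diag}(\alpha)+\mathrm{Diag}(\beta)M$, for some $\alpha,\beta\ge0$. The remaining work is $O(n)$ operations per system.

### 2.1. Shifted weighted path

Our iterates lie in $\mathcal A$ but need not be nonnegative. They carry a shift $a\ge0$, and we put

$$X=x+a,\qquad Y=y+a,\qquad t=x+y+a .$$

Then

$$xy=XY-at, \tag{2.3}$$

and the same identity holds for increments. We start from a point with $X,Y,t>0$, set $w=XY$, and follow $XY\approx\mu w$ as $\mu$ decreases from $1$. For $a=0$ this is the usual weighted path.

The algorithm keeps a set $F$ of *frozen* indices. A frozen index has a fixed slope parameter $d_i>0$ and is no longer required to stay positive. Define

$$v_i=\sqrt{X_iY_i}\quad(i\notin F),\qquad v_i=\tfrac12(x_i/d_i+d_iy_i)\quad(i\in F).$$

For a frozen index, $v_i$ may have either sign, and $x_iy_i\le v_i^2$.

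### 2.2. Newton search direction and proximity

Let $\bar v$ be a target for $v$, and put $u=\bar v-v$. We seek a direction $(\Delta x,\Delta y)$ of $\mathcal A$ and increments $\Delta a_i$, $i\notin F$, such that

$$\begin{aligned}
&Y_i\Delta X_i+X_i\Delta Y_i=2v_iu_i,\qquad t_i\Delta a_i=2a_i\Delta t_i &&(i\notin F),\\
&\Delta x_i/d_i+d_i\Delta y_i=2u_i&&(i\in F).
\end{aligned} \tag{2.4}$$

The second equation linearizes the requirement that $a_i/t_i^2$ stay constant. The first equation determines $\Delta a_i$, and the second then becomes

$$(t_iY_i+2a_iX_i)\Delta x_i+(t_iX_i+2a_iY_i)\Delta y_i=2(t_i-2a_i)v_iu_i .$$

Thus (2.4) is one Newton system with positive coefficients.

We measure the loss of proximity at index $i$ by

$$g_i=u_i^2-\Delta x_i\Delta y_i. \tag{2.5}$$

### 2.3. Generic algorithm

The path-following procedure is given in Figure 1.

> **Input:** a $P_*(\kappa)$-space $\mathcal A$; a point $(x,y)\in\mathcal A$ and a shift $a\ge0$ with $X,Y,t>0$; numbers $\bar\mu\in(0,1)$ and $\delta\in[0,1]$.
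>
> Set $w=XY$, $W=e^Tw$, $\Lambda=1+\log(1/\bar\mu)$, $\mu=1$, $F=\emptyset$ and $E=0\in\mathbf R^n$.
>
> Set $\theta=\big(16K\min\{\sqrt{W/\min(w)},\Lambda/\delta\}\big)^{-1}$. Use *centering mode* if the first term attains the minimum, and *freezing mode* otherwise.
>
> **While** $\mu>\bar\mu$:
>
> 1. Put $\mu'=\max\{(1-\theta)^2\mu,\bar\mu\}$. Put $\bar v=\sqrt{\mu'w}$ in centering mode and $\bar v=\sqrt{\mu'/\mu}\,v$ in freezing mode.
> 2. Solve (2.4). Set $x:=x+\Delta x$ and $y:=y+\Delta y$.
> 3. For $i\notin F$, set $a_i:=[a_i+\Delta a_i]_+$.
> 4. In freezing mode, do the following for each $i\notin F$. Add $g_i/\mu'$ to $E_i$. If now $E_i\ge w_i/2$, put $i$ in $F$ and choose $d_i>0$ with $|x_i/d_i+d_iy_i|\le2\sqrt{\bar v_i^2+g_i}$.
> 5. Set $\mu:=\mu'$.

**Figure 1.** Path-following with frozen indices.

### 2.4. Sign test and reweighting

Put $\nu=\Gamma^{-4}$. The *test* takes a $P_*(\kappa)$-space $\mathcal B$, a vector $\omega>0$ and a number $\delta$, and proceeds as follows.

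1. Let $\hat{\mathcal B}$ be the image of $\mathcal B$ under the invertible map $(\hat x,\hat y)=(x+\nu^2y,\ y+\nu^2x)$. This map does not decrease any product $\Delta x_i\Delta y_i$, so $\hat{\mathcal B}$ is a $P_*(\kappa)$-space.
2. Find the point of the form $(p,-p)$ in $\hat{\mathcal B}$. Put
$$w=\nu^{-4}\Big(e+\frac{n\omega}{e^T\omega}\Big),\qquad a=\sqrt{w+p^2}.$$
Then $X=a+p$, $Y=a-p$ and $t=a$ are positive, and $XY=w$.
3. Run Figure 1 in $\hat{\mathcal B}$ from this point, with $\bar\mu=8\nu^6$. Let $F$ be the final frozen set, and let $(x,y)\in\mathcal B$ be the preimage of the final point.
4. Return $F$ and the sign vector $\sigma$, where $\sigma_i=1$ if $x_i\ge y_i$ and $\sigma_i=-1$ otherwise. The test *passes* if
$$\min\{x_i,y_i\}\ge-\Gamma\nu^2\quad\text{and}\quad\max\{x_i,y_i\}\ge\nu\qquad\text{for all } i\notin F .$$

Figure 2 alternates this test with rescaling and reweighting.

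> **Input:** a $P_*(\kappa)$-space $\mathcal A$; numbers $\epsilon\in(0,1)$ and $\delta\in[0,1]$; a number of rounds $T$.
>
> Set $m=\lceil\log(1/\epsilon)/\lambda\rceil$, $j=0$, $s=0\in\mathbf Z^n$ and $\omega=e$.
>
> **Repeat** $T$ times:
>
> 1. Apply the test to the image of $\mathcal A$ under $(x_i,y_i)\mapsto(\Gamma^{j-s_i}x_i,\ \Gamma^{j+s_i}y_i)$.
> 2. Double $\omega_i$ for each $i\in F$.
> 3. If the test passes, replace each $s_i$ by the point of $[-m,m]$ nearest to $s_i+\sigma_i$, and set $j:=\min\{j+1,m\}$. Otherwise set $j:=j-1$.
>
> **Output:** for each $i$, the sign $+1$ if $s_i>0$ at the start of more than half of the rounds, and $-1$ otherwise.

**Figure 2.** Identification of signs.

The map in step 1 multiplies all products by $\Gamma^{2j}$, so it preserves (2.1).

### 2.5. Exact algorithm for $P$-matrices

A $P$-matrix is a matrix whose principal minors are all positive. It is a $P_*(\kappa)$-matrix for some $\kappa$ [12], and (1.1) then has a unique solution for every $q$ [5].

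Let $\rho(M)$ be the least number such that

$$\|(\xi,M\xi)\|_\infty\le\rho(M)\,\|\alpha\xi+(e-\alpha)(M\xi)\|_\infty\qquad\text{for all }\xi\in\mathbf R^n,\ \alpha\in[0,1]^n. \tag{2.6}$$

This is a two-sided form of the constant in [2]. The determinant of $\mathrm{Diag}(\alpha)+\mathrm{Diag}(e-\alpha)M$ is a convex combination of $1$ and the principal minors of $M$. Hence $\rho(M)$ is finite, by compactness. Also $\rho(M)\ge1$.

For $\sigma\in\{\pm1\}^n$, the *basic point* $(\bar x,\bar y)$ is defined by $\bar y=M\bar x+q$, with $\bar y_i=0$ if $\sigma_i=1$ and $\bar x_i=0$ if $\sigma_i=-1$. It costs one Newton system. We write $b(\sigma)=\bar x+\bar y$.

For an index set $U$, impose these zero conditions only for $i\notin U$, and project the resulting affine space onto the coordinates in $U$. Call the projection $\mathcal A_U$. It has dimension $|U|$, because the system defining the basic point is nonsingular. It is a $P_*(\kappa)$-space, because the omitted products $\Delta x_i\Delta y_i$ vanish.

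> **Input:** a $P$-matrix $M$ in $P_*(\kappa)$, a vector $q$, and a number $\rho\ge\rho(M)$.
>
> Set $\ell=\log(\Gamma\rho)$, $\eta=(\Gamma\rho)^{-10}$, $c(k)=k\lambda\ell+k^2\lambda^3$, $U=\{1,\dots,n\}$ and $\sigma=-e$.
>
> **While** $b_i(\sigma)<0$ for some $i\in U$, perform a *phase*:
>
> 1. Put $R=2\rho\|b_U(\sigma)\|_\infty$.
> 2. For $k=1,2,4,\dots$, as long as $c(k)\le\sqrt n\,\ell$, apply Theorem 3.7(b) to $R^{-1}\mathcal A_U$ with accuracy $\eta$, and let $\sigma_U$ be the output. Go to step 4 as soon as $b_i(\sigma)\ge-\rho\eta R$ for all $i\in U$.
> 3. Apply Theorem 3.7(a) to $R^{-1}\mathcal A_U$ with accuracy $\eta$, and let $\sigma_U$ be the output.
> 4. Remove from $U$ every $i$ with $b_i(\sigma)>\rho^2\eta R$.
>
> **Output:** the basic point of $\sigma$.

**Figure 3.** Exact solution.

## 3. Complexity analysis

We first study one step and then the procedure of Figure 1. The analyses of Figures 2 and 3 follow.

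### 3.1. Feasibility of the full-Newton step

**Lemma 3.1.** *Suppose that $X_i,Y_i,t_i,\bar v_i>0$ and $a_i\ge0$ for $i\notin F$. Then $g\ge0$ and $e^Tg\le K\|u\|^2$. After steps 2 and 3 of Figure 1, the following hold for $i\notin F$.*

*(i) $x_iy_i\le\bar v_i^2+g_i$.*

*(ii) If $g_i<\bar v_i^2$, then $X_i,Y_i,t_i>0$ and $|X_iY_i-\bar v_i^2|\le g_i$, and the ratio $a_i/t_i^2$ has not increased.*

*Proof.* For $i\in F$ we have $g_i=\frac14(\Delta x_i/d_i-d_i\Delta y_i)^2$.

Now let $i\notin F$, and omit the index. By (2.4) there are numbers $h,\gamma$ with

$$\sqrt{Y/X}\,\Delta X=u+h,\qquad\sqrt{X/Y}\,\Delta Y=u-h,\qquad\Delta t=\gamma t,\qquad\Delta a=2\gamma a.$$

Identity (2.3) for increments gives $g=h^2+2at\gamma^2\ge0$. The bound on $e^Tg$ is now (2.2) with $A_i=u_i^2$ and $B_i=g_i$.

Let primes denote the values after the full step, before $a$ is truncated. Then

$$X'=\sqrt{X/Y}\,(\bar v+h),\quad Y'=\sqrt{Y/X}\,(\bar v-h),\quad a'=(1+2\gamma)a,\quad t'=(1+\gamma)t .$$

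Since $(1+2\gamma)(1+\gamma)+\gamma^2/4=(1+3\gamma/2)^2\ge0$, we get

$$x'y'=X'Y'-a't'\le\bar v^2-h^2+at\gamma^2/4\le\bar v^2+g.$$

This proves (i).

Suppose that $g<\bar v^2$. Then $|h|<\bar v$, so $X',Y'>0$ and $X'Y'=\bar v^2-h^2$.

If $a'>0$, then $\gamma>-1/2$ and $t'>0$. Moreover

$$\frac{a'}{t'^2}=\frac a{t^2}\cdot\frac{1+2\gamma}{(1+\gamma)^2}\le\frac a{t^2}.$$

If $a'\le0$, the new shift is zero. The new values of $X$ and $Y$ are then $x'\ge X'$ and $y'\ge Y'$, and the new $t$ is their sum. By (i), their product lies between $\bar v^2-h^2$ and $\bar v^2+g$. In both cases (ii) holds. □

Part (i) shows that the slope in step 4 of Figure 1 exists. If $x_iy_i\ne0$, take $d_i=\sqrt{|x_i/y_i|}$. If only $x_i$ is nonzero, take $d_i=|x_i|/\bar v_i$. If only $y_i$ is nonzero, take $d_i=\bar v_i/|y_i|$. If both vanish, take $d_i=1$.

### 3.2. Proximity of the iterates

We have $\theta\le1/16$, and hence $\mu'\ge\mu/4$. The number $N$ of steps in Figure 1 satisfies

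$$N\le\frac{\log(1/\bar\mu)}{2\theta}+1\le\frac\Lambda\theta. \tag{3.1}$$

**Lemma 3.2.** *In centering mode, every step satisfies $e^Tg\le\mu'\min(w)/(16K)$.*

*Proof.* We show by induction that, before each step,

$$\|v-\sqrt{\mu w}\|\le\frac{\sqrt{\mu\min(w)}}{16K}.$$

Initially the left side is zero. If the inequality holds, then

$$\|u\|\le\theta\sqrt{\mu W}+\frac{\sqrt{\mu\min(w)}}{16K}=\frac{\sqrt{\mu\min(w)}}{8K}.$$

Lemma 3.1 gives $e^Tg\le\mu\min(w)/(64K)\le\mu'\min(w)/(16K)$. So part (ii) of that lemma applies to every index, and the new $v$ satisfies

$$|v_i-\bar v_i|\le\frac{g_i}{\bar v_i}\le\frac{g_i}{\sqrt{\mu'\min(w)}}.$$

Summing over $i$ completes the induction. □

**Lemma 3.3.** *In freezing mode, Lemma 3.1(ii) applies at each step to every index that remains unfrozen. At all times,*

$$|v_i^2/\mu-w_i|\le E_i<w_i/2\quad(i\notin F),\qquad\|v\|^2\le2\mu W,\qquad w(F)\le\delta W.$$

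*Proof.* Assume the first assertion before a step, and let $i$ remain unfrozen after it. Then

$$g_i/\mu'<w_i/2<v_i^2/\mu=\bar v_i^2/\mu'.$$

So Lemma 3.1(ii) applies, and $v_i^2/\mu$ changes by at most $g_i/\mu'$. This proves the first assertion by induction.

If $i$ is frozen during the step, then $v_i^2/\mu$ grows by at most $g_i/\mu'$, by the choice of $d_i$. If $i$ was frozen earlier, then $v_i^2/\mu$ does not change. Put $S=\|v\|^2/\mu$. As $\|u\|\le\theta\|v\|$, one step increases $S$ by at most

$$e^Tg/\mu'\le4K\theta^2S.$$

Here $\theta=\delta/(16K\Lambda)$, so (3.1) gives $4K\theta^2N\le\delta/4$. Therefore $S\le\exp(1/4)W\le2W$ throughout. Consequently $e^TE\le8K\theta^2NW\le\delta W/2$. Every frozen index has $w_i\le2E_i$, and the last assertion follows. □

**Theorem 3.4.** *The procedure of Figure 1 stops after at most*

$$16K\Lambda\min\Big\{\sqrt{W/\min(w)},\ \Lambda/\delta\Big\}$$

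*full-Newton steps. At termination $w(F)\le\delta W$ and*

$$\sum_{i\notin F}X_iY_i+\sum_{i\in F}[x_iy_i]_+\le2\bar\mu W.$$

*For $i\notin F$ we have $X_i,Y_i,t_i>0$ and $X_iY_i\ge\bar\mu w_i/2$, and $a_i/t_i^2$ is at most its initial value.*

*Proof.* The step count is (3.1). In centering mode $F=\emptyset$, and Lemmas 3.1 and 3.2 give $|X_iY_i-\bar\mu w_i|\le\bar\mu w_i/16$. In freezing mode, use Lemmas 3.1 and 3.3, together with $x_iy_i\le v_i^2$ for $i\in F$. □

**Corollary 3.5.** *Let $(x^0,y^0)$ be strictly feasible for (1.1), and put $w=x^0y^0$. Let $0<\epsilon\le W$ and $\Lambda=1+\log(2W/\epsilon)$. Within the number of steps in Theorem 3.4, we obtain $(x,y)$ with*

$$y=Mx+q,\qquad\sum_i[x_iy_i]_+\le\epsilon,$$

*and with $x_i,y_i>0$ outside a set of weight at most $\delta W$.*

*Proof.* Take $\bar\mu=\epsilon/(2W)$ and $a=0$. By (2.4) the shift stays zero. □

### 3.3. Identification of the signs

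The next lemma shows that freezing is harmless at indices where the solution is small.

**Lemma 3.6.** *The test returns a set $F$ with $\omega(F)\le2\delta\,e^T\omega$. Suppose that $\mathcal B$ has a solution with $|z_i^*|\le\nu^2$ for all $i\in F$, and put $H=\max\{1,\|z^*\|_\infty\}$.*

*(a) If $\|z^*\|_\infty\le1$, the test passes.*

*(b) If the test passes, then $\sigma_iz_i^*<0$ implies $|z_i^*|\le\Gamma^{-2}H$.*

*Proof.* In the test $W=2n\nu^{-4}$. So $w(F)\le\delta W$ gives the bound on $\omega(F)$.

At the final point put $P_i=X_iY_i$ for $i\notin F$, and $P_i=[\hat x_i\hat y_i]_+$ for $i\in F$. Initially $a_i/t_i^2=1/a_i\le\nu^2$. Theorem 3.4 therefore gives

$$\sum_iP_i\le32n\nu^2,\qquad\text{and}\qquad X_iY_i\ge4\nu^2,\quad a_i\le\nu^2t_i^2\quad(i\notin F). \tag{3.2}$$

Let $r_i=(x_i^2+y_i^2)^{1/2}$. From $\hat x_i\hat y_i=(1+\nu^4)x_iy_i+\nu^2r_i^2$ we get

$$x_iy_i\le\hat x_i\hat y_i-\nu^2r_i^2/2. \tag{3.3}$$

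We shall apply (2.2), in the space $\mathcal B$, to the products

$$\pi_i=(x_i-x_i^*)(y_i-y_i^*)=x_iy_i-x_i^*y_i-y_i^*x_i .$$

For $i\in F$, the hypothesis and (3.3) give

$$\pi_i\le P_i-\nu^2r_i^2/2+\nu^2r_i\le P_i+\nu^2/2. \tag{3.4}$$

(a) Let $i\notin F$. Then

$$x_i\ge X_i-a_i-\nu^2r_i,\qquad y_i\ge Y_i-a_i-\nu^2r_i. \tag{3.5}$$

Using (2.3), (3.3) and $|z_i^*|\le1$, we obtain

$$\pi_i\le P_i-a_it_i-\nu^2r_i^2/2+a_i+\nu^2r_i .$$

We have $a_i\le a_it_i/2+4\nu^2$. This is clear if $t_i\ge2$, and it follows from (3.2) if $t_i<2$. Also $r_i\le r_i^2/4+1$. Hence

$$\pi_i\le(P_i+5\nu^2)-\big(a_it_i/2+\nu^2r_i^2/4\big).$$

By (2.2), (3.2) and (3.4),

$$a_it_i/2+\nu^2r_i^2/4\le37Kn\nu^2\qquad(i\notin F).$$

It follows that $r_i\le13\sqrt{Kn}$ and $a_i^3\le\nu^2(a_it_i)^2\le(74Kn)^2\nu^6$. Thus $a_i\le18Kn\nu^2$, and

$$a_i+\nu^2r_i\le31Kn\nu^2\le\Gamma\nu^2\le\nu .$$

Since $X_i,Y_i>0$ and $\max\{X_i,Y_i\}\ge2\nu$, (3.5) shows that the test passes.

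(b) For $i\in F$ the claim holds because $\nu^2\le\Gamma^{-2}$.

For $i\notin F$ we have $x_iy_i\le P_i$. As the test passes, $\pi_i\le P_i+\Gamma\nu^2H$. If moreover $\sigma_iz_i^*<0$, then in $\pi_i$ the positive entry of the solution multiplies $\max\{x_i,y_i\}$. In that case $\pi_i\le P_i-\nu|z_i^*|$.

For any such $i$, (2.2), (3.2) and (3.4) give

$$\nu|z_i^*|\le K(32n\nu^2+n\Gamma\nu^2H)\le\Gamma^2\nu^2H .$$

Since $\Gamma^2\nu=\Gamma^{-2}$, the proof is complete. □

**Theorem 3.7.** *Let a $P_*(\kappa)$-space have a solution with $\|z^*\|_\infty\le1$, and let $\epsilon\in(0,1)$. In each of the following cases, the output of Figure 2 agrees with the sign of $z_i^*$ whenever $|z_i^*|>\epsilon$.*

*(a) Take $\delta=0$ and $T=5m$. The number of Newton systems is $O\big(K\sqrt n(\log\frac1\epsilon+\lambda)\big)$.*

*(b) Let $k\ge1$, and suppose that at most $k$ indices satisfy $|z_i^*|>\epsilon^2\Gamma^{-10}$. Take $\delta=1/(48k)$ and $T=5m+16k\lceil\log_2n\rceil$. The number of Newton systems is $O\big(Kk\lambda(\log\frac1\epsilon+k\lambda^2)\big)$.*

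*The bounds on the number of systems hold whether or not the hypotheses on $z^*$ are satisfied.*

*Proof.* In each test $\Lambda=O(\lambda)$ and $W/\min(w)\le2n$. By Theorem 3.4, a round costs $O(K\sqrt n\lambda)$ systems in case (a) and $O(Kk\lambda^2)$ in case (b). Since $m\lambda\le\log\frac1\epsilon+\lambda$, the stated counts follow.

*Spoiled rounds.* Call an index *large* if $|z_i^*|>\epsilon^2\Gamma^{-10}$. Call a round *spoiled* if it freezes a large index, and let $B$ be the number of spoiled rounds. In case (a), $B=0$.

In case (b), each round multiplies $e^T\omega$ by at most $1+2\delta$. If $B>0$, the weight of some large index is doubled at least $B/k$ times. So $2^{B/k}\le n(1+2\delta)^T$, which gives

$$B\le k\log_2n+3k\delta T=k\log_2n+T/16 .$$

In both cases, the choice of $T$ yields

$$m+4B<T/2. \tag{3.6}$$

*A potential.* In the space tested in a round, the $i$-th pair of the solution has magnitude

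$$h_i=\Gamma^{\,j-s_i\operatorname{sgn}z_i^*}|z_i^*| .$$

We always have $j\le m$, $|s_i|\le m$ and $\Gamma^m<\Gamma/\epsilon$. So $h_i\le\nu^2$ for every index that is not large. Thus Lemma 3.6 applies in each unspoiled round.

Let $\psi$ be the least nonnegative integer with $\max_ih_i\le\Gamma^\psi$, and put

$$\Psi=m-j+2\psi\ge0 .$$

Initially $\Psi=m$. There are three kinds of rounds.

1. *The round is unspoiled and the test fails.* Then $\psi\ge1$ by Lemma 3.6(a). Both $j$ and $\psi$ decrease by one, so $\Psi$ decreases by one.

2. *The round is unspoiled and the test passes.* Consider first the update of $s$ alone.
   - An index with the wrong sign has $h_i\le\Gamma^{\psi-2}$ by Lemma 3.6(b), so afterwards $h_i\le\Gamma^{\psi-1}$.
   - An index with the right sign has $h_i$ divided by $\Gamma$, unless $s_i\operatorname{sgn}z_i^*=m$. In that exceptional case $h_i\le1$ for every value $j\le m$.

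   If $j<m$, then $j$ increases by one and $\psi$ does not increase over the round. If $j=m$, then $\psi$ decreases or stays at zero. So $\Psi$ decreases by at least one or stays at zero.

3. *The round is spoiled.* If the test fails, $\Psi$ grows by at most one. If it passes and $j<m$, then $j$ grows by one and $\psi$ by at most two. If it passes and $j=m$, then $\psi$ grows by at most one. So $\Psi$ grows by at most three.

It follows that at most $m+3B$ unspoiled rounds start with $\Psi>0$. By (3.6), more than half of all rounds start with $\Psi=0$.

At the start of such a round, $j=m$ and $h_i\le1$ for all $i$. If $|z_i^*|>\epsilon\ge\Gamma^{-m}$, this forces $s_i\operatorname{sgn}z_i^*>0$. The majority vote is therefore correct for $i$. □

### 3.4. Complexity bound

From now on $M$ is a $P$-matrix, $(x^*,y^*)$ is the solution of (1.1), and $\rho\ge\rho(M)$. The next lemma is a form of the error bound in [2].

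**Lemma 3.8.** *Suppose that $\sigma_iz_i^*>0$ for all $i\notin U$. Let $(\bar x,\bar y)$ be the basic point of $\sigma$, and put $b=b(\sigma)$ and $D=\|(\bar x-x^*,\bar y-y^*)\|_\infty$. With empty maxima equal to zero,*

$$D\le\rho\max\{|z_i^*|:\sigma_iz_i^*<0\},\qquad D\le\rho\max_{i\in U}[-b_i]_+ . \tag{3.7}$$

*Consequently $\|b_U\|_\infty\le2\rho\|z_U^*\|_\infty$ and $\|z_U^*\|_\infty\le2\rho\|b_U\|_\infty$.*

*Proof.* We apply (2.6) to $\xi=\bar x-x^*$. For the first inequality, choose $\alpha_i\in\{0,1\}$ so as to select the variable that $\sigma$ sets to zero.

For the second inequality, keep this choice for $i\notin U$; there the selected variable vanishes at both points. For $i\in U$, complementarity gives

$$([\bar x_i]_+-x_i^*)([\bar y_i]_+-y_i^*)\le0 .$$

So some convex combination of the two factors, with coefficients $\alpha_i$ and $1-\alpha_i$, is zero. The same combination of $\bar x_i-x_i^*$ and $\bar y_i-y_i^*$ has absolute value at most $[-b_i]_+$.

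The last assertion follows from (3.7) and $\big||b_i|-|z_i^*|\big|\le D$. □

**Theorem 3.9.** *Let $M$ be a $P$-matrix in $P_*(\kappa)$, and let $\kappa$ and $\rho\ge\rho(M)$ be given. For every $q\in\mathbf R^n$, the algorithm of Figure 3 returns the exact solution of (1.1) after*

$$O\Big((1+\kappa)\big(n\ell\lambda+n^{5/4}\ell^{1/2}\lambda^{3/2}\big)\Big)$$

*Newton systems, where $\lambda=\log(32n(1+4\kappa))$ and $\ell=\lambda+\log\rho$.*

*Moreover, for every $\epsilon\in(0,1)$, it produces a basic point within maximum-norm distance $\epsilon\|z^*\|_\infty$ of the solution after $O\big((1+\kappa)\sqrt n(\ell+\log\frac1\epsilon)\big)$ systems.*

*Proof.* *Correctness.* We show by induction that $\sigma_iz_i^*>0$ for $i\notin U$. Given this, (3.7) shows that the output is the solution.

Consider phase $p$, and put $H_p=\|z_U^*\|_\infty$ at its start. Since $b_U\neq0$, Lemma 3.8 gives

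$$0<H_p\le R\le4\rho^2H_p .$$

By the induction hypothesis, $R^{-1}(x_U^*,y_U^*)$ is a solution of $R^{-1}\mathcal A_U$. Its entries are at most one.

Suppose that a call to Figure 2 returns the right sign whenever $|z_i^*|>\eta R$. Then $D\le\rho\eta R$ by (3.7), and hence $b_i\ge-\rho\eta R$ on $U$. By Theorem 3.7(a), this happens at the latest in step 3.

So, however step 4 is reached, $b_i\ge-\rho\eta R$ on $U$. The second inequality in (3.7) then gives

$$D\le\rho^2\eta R. \tag{3.8}$$

Every removed index therefore has the right sign, which completes the induction. Every remaining index has $|b_i|\le\rho^2\eta R$, and so $|z_i^*|\le2\rho^2\eta R$. Consequently

$$H_{p+1}\le8\rho^4\eta H_p\le\sqrt\eta\,H_p. \tag{3.9}$$

*Counting the significant entries.* At the start of phase $p$, put

$$k_p=\#\{i\in U:\ |z_i^*|>\eta^3H_p\}\ge1 .$$

By (3.9), an index counted in phase $p$ has left $U$ by the start of phase $p+6$. Hence the algorithm terminates, and

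$$\sum_pk_p\le6n. \tag{3.10}$$

*The cost of a phase.* The calls to Figure 2 have dimension $|U|\le n$. Lowering the dimension only lowers the costs in Theorem 3.7 and raises the threshold in part (b). As $\log(1/\eta)=10\ell$, an attempt in step 2 costs $O(Kc(k))$ systems, and step 3 costs $O(K\sqrt n\,\ell)$. We also have $2c(k)\le c(2k)\le4c(k)$. Therefore every phase costs $O(K\sqrt n\,\ell)$.

Now let $k$ be the least power of two with $k\ge k_p$. Since $\eta^3H_p/R\le\eta^2\Gamma^{-10}$, the hypothesis of Theorem 3.7(b) holds for this $k$.

- If $c(k)\le\sqrt n\,\ell$, the phase ends at the latest with this attempt.
- Otherwise $\sqrt n\,\ell<c(k)\le4c(k_p)$.

In both cases the phase costs $O(K\min\{c(k_p),\sqrt n\,\ell\})$ systems.

*Summation.* For nonnegative numbers, $\min\{A+B,C\}\le A+\sqrt{BC}$. Thus

$$\min\{c(k_p),\sqrt n\,\ell\}\le k_p\big(\lambda\ell+n^{1/4}\ell^{1/2}\lambda^{3/2}\big).$$

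Summing over $p$ and using (3.10) proves the first bound.

Finally, (3.8) and (3.9) give $D\le\eta^{p/2}\|z^*\|_\infty$ after phase $p$. So $O(1+\ell^{-1}\log\frac1\epsilon)$ phases reach the accuracy $\epsilon$. Each costs $O(K\sqrt n\,\ell)$ systems, which proves the second bound. □

## 4. Examples

We report no numerical tests. Instead we evaluate the bound of Theorem 3.9 for two classes of matrices. In both, $q$ is an arbitrary real vector.

**Problem 1 (integer $P$-matrices).** Let $M$ be an integer $P$-matrix in $P_*(\kappa)$, with encoding length $L_M\ge n^2$. By Hadamard's inequality, all its minors are bounded in absolute value by a computable number $\Theta=2^{O(L_M)}$ with $\Theta\ge1$.

Fix $r$, and let $\xi$ solve $\alpha\xi+(e-\alpha)(M\xi)=r$. By Cramer's rule, each entry of $(\xi,M\xi)$ is a quotient of two functions that are affine in each $\alpha_i$, and the denominator is positive. The entry is therefore monotone in each $\alpha_i$, so its extreme values occur at $\alpha\in\{0,1\}^n$.

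At such an $\alpha$ the denominator is a positive integer, which gives $\|\xi\|_\infty\le n\Theta\|r\|_\infty$. Hence $\rho(M)\le(n\Theta)^2$ and $\ell=O(L_M+\lambda)$. The exact solution is found with

$$O\big((1+\kappa)\,nL_M\lambda^2\big)$$

Newton systems. Reducing $q$ by [10] and then applying [12] gives $O((1+\kappa)n^{5/2}L_M)$.

**Problem 2 (positive definite matrices).** Suppose that $\|M\|\le1$ and $\xi^TM\xi\ge\|\xi\|^2/C$ for all $\xi$. Symmetry is not needed. Then $\kappa=0$.

Put $\tau=\|\alpha\xi+(e-\alpha)(M\xi)\|_\infty$ and $D=\|(\xi,M\xi)\|_\infty$, so that $D\le\|\xi\|$. If $\xi_i(M\xi)_i>0$, then one of the two factors is at most $\tau$ in absolute value. Therefore

$$D^2/C\le\xi^TM\xi\le n\tau D,$$

and $\rho(M)\le Cn$. For $C$ polynomial in $n$, the exact solution takes $O(n^{5/4}\log^2n)$ Newton systems.

## 5. Conclusions and remarks

For every $P_*(\kappa)$-LCP, freezing removes both $\sqrt n$ and $\sigma_C(w)$ from the cost of weighted-path-following. The price is a second logarithm of the accuracy and a small weight of violated sign constraints. Reweighting makes these violations harmless when few entries of the solution are significant. For $P$-matrices, only $O(n)$ entries are significant over all scales together, and this gives the exact bound (1.3).

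The results have three limits.

- Theorem 3.9 is proved for $P$-matrices only. It relies on the error bound (3.7), which fails for LO and for general $P_*(\kappa)$-matrices.
- For a general $P_*(\kappa)$-LCP with all sign constraints enforced, we do not improve the rate of $\sqrt n$ steps per digit.
- Our dependence on $\kappa$ is linear, so the method of [13] remains better when $\kappa$ is very large.

It is open whether the term $n^{5/4}$ in (1.3) can be lowered to $n$, and whether a bound of this kind holds for all $P_*(\kappa)$-matrices.

## References

[1] M. Achache, Complexity analysis of a weighted-full-Newton step interior-point algorithm for $P_*(\kappa)$-LCP. *RAIRO-Oper. Res.* **50** (2016) 131–143.

[2] X. Chen and S. Xiang, Computation of error bounds for P-matrix linear complementarity problems. *Math. Program.* **106** (2006) 513–525.

[3] S. Chubanov, A polynomial projection algorithm for linear feasibility problems. *Math. Program.* **153** (2015) 687–713.

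[4] K.L. Clarkson, Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* **42** (1995) 488–499.

[5] R.W. Cottle, J.S. Pang and R.E. Stone, *The Linear Complementarity Problem*. Academic Press (1992).

[6] D. Dadush, S. Huiberts, B. Natura and L.A. Végh, A scaling-invariant algorithm for linear programming whose running time depends only on the constraint matrix. arXiv:1912.06252.

[7] D. Dadush, B. Natura and L.A. Végh, Revisiting Tardos's framework for linear programming: faster exact solutions using approximate solvers. arXiv:2009.04942.

[8] Zs. Darvay, A weighted-path-following method for linear optimization. *Studia Univ. Babeş-Bolyai, Informatica* **XLVII** (2002).

[9] U. Feige, P. Raghavan, D. Peleg and E. Upfal, Computing with noisy information. *SIAM J. Comput.* **23** (1994) 1001–1018.

[10] A. Frank and É. Tardos, An application of simultaneous Diophantine approximation in combinatorial optimization. *Combinatorica* **7** (1987) 49–65.

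[11] B. Jansen, C. Roos, T. Terlaky and J.-Ph. Vial, Primal-dual target-following algorithms for linear programming. *Ann. Oper. Res.* **62** (1996) 197–231.

[12] M. Kojima, N. Megiddo, T. Noma and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*. Lecture Notes in Comput. Sci. 538, Springer (1991).

[13] H. Ma, L.A. Végh and A. Vladu, Newton steps are faster for linear complementarity problems. arXiv:2611.07815 (2026).

[14] A. Mądry, Navigating central path with electrical flows: from flows to matchings, and back. *Proc. FOCS* (2013) 253–262.

[15] R.D.C. Monteiro, I. Adler and M.G.C. Resende, A polynomial-time primal-dual affine scaling algorithm for linear and convex quadratic programming and its power series extension. *Math. Oper. Res.* **15** (1990) 191–214.

[16] É. Tardos, A strongly polynomial algorithm to solve combinatorial linear programs. *Oper. Res.* **34** (1986) 250–256.

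[17] S.A. Vavasis and Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix. *Math. Program.* **74** (1996) 79–120.

[18] Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations. Preprint, arXiv:2612.15390 (2026).
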